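\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Zeroth-Order Hard-Thresholding:\\ A Counterexample and a Short Proof of the Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic zeroth-order hard-thresholding (SZOHT) minimizes a function of $d$ variables over $k$-sparse vectors from function values alone. De Vazelhes, Zhang, Wu, Yuan and Gu (2022) stated a linear convergence theorem for it, with a query complexity independent of $d$ for smooth functions. That theorem cannot be proved as stated, because it is false: it fails at the first iteration on $f(x)=\frac12\|x-e_1\|^2$. We give a short, self-contained proof of a corrected theorem, with the same algorithm, the same assumptions on $f$ and the same form of bound. One estimate, on the largest entries of the gradient estimator, controls all three error terms. Above an explicit number of random directions we recover the original learning rate and contraction factor. For smooth functions with condition number $\kappa$, the query complexity is $\OO(\kappa^2k\log(d/k)\log(1/\varepsilon))$. Finally, we prove lower bounds showing that the corrections are needed.
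\end{abstract}

\section{Introduction}

Sparse learning with a black-box objective leads to the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^d}\ f(x):=\E_\xi f_\xi(x)\quad\text{s.t.}\quad\|x\|_0\le k,
\end{equation}
where only values of $f_\xi$ can be queried. When gradients are available, one can alternate gradient steps with hard-thresholding \cite{JTK,NNW,YLZ}. De Vazelhes et al.\ \cite{SZOHT} replace the gradient by an average of $q$ finite differences along random $s_2$-sparse directions. Their main theorem, recalled below as Claim~\ref{claim}, gives the resulting algorithm, SZOHT, a linear rate up to a system error.

Their proof rests on a second moment bound for the estimator restricted to a \emph{fixed} set $F$ of coordinates. However, its thresholding step \cite[Appendix D.1]{SZOHT} needs $F$ to contain the support of the \emph{next} iterate. That support depends on the random directions, and it favors the coordinates where the estimation error is large. We show that no other argument can close this gap, since the stated conclusion is false. What we prove is therefore a corrected statement. Table~\ref{tab} shows the effect on the query complexity.

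\begin{table}[h]
\centering
\caption{Queries used by SZOHT to reach precision $\varepsilon$ up to the system error, omitting the common factor $\kappa^2\log(1/\varepsilon)$. The assumptions are defined in Section~\ref{sec:prelim}.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Assumptions & Stated in \cite{SZOHT} & Proved here\\
\midrule
RSS, RSC & $\OO(k+d/s_2)$ & $\OO\big(\min\{d,\ (k+d\sqrt k/s_2)\log(d/k)\}\big)$\\
smooth, RSC ($s_2=d$) & $\OO(k)$ & $\OO(k\log(d/k))$\\
\bottomrule
\end{tabular}
\end{table}

Two later papers are closest to \cite{SZOHT}. Yuan et al.\ \cite{VR} add variance reduction and work with the same fixed-support constants. De Vazelhes, Yuan and Gu \cite{TSP} simplify the analysis of hard-thresholding through a three-point lemma based on \cite{LB}. Their zeroth-order result is a different statement, about objective values with an exponentially growing $q$. We do not assess the results of those papers here. We know of no other proof offered for Claim~\ref{claim}, and of no earlier counterexample. Logarithmic factors in $d$ are familiar from sparse zeroth-order optimization under stronger assumptions \cite{WDBS,BG}, and from mini-batch hard-thresholding for regression \cite{MS}.

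Several ingredients of our proof are known. The outline, in which the gradient step contracts by $\rho$ and thresholding expands by $\gamma$, is that of \cite{SZOHT,YLZ}. The value of $\gamma$ is due to Shen and Li \cite{SL}; we rederive it from the comparison of missed and spurious coordinates used in \cite{JTK,LB}. Measuring an error by its largest entries is standard in first-order analyses \cite{NNW,YLZ}, and our tail estimate is Bernstein's moment argument \cite{BLM}.

\paragraph{Contributions.}
\begin{enumerate}
\item We give an explicit counterexample to the main theorem of \cite{SZOHT} (Proposition~\ref{prop:counter}).
\item We prove a corrected theorem, for all $q$ and $s_2$ (Theorem~\ref{thm}). Its whole proof is Appendices~\ref{app:aux}, \ref{app:est} and~\ref{app:thm}. Separating the Taylor remainder before squaring lets a single estimate treat every error term. The surface integrals, hypergeometric moments, bias lemma and batching lemma of \cite{SZOHT} are not needed, and no thresholding inequality is imported.
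\item We show that the corrected constants are close to the best possible in a bound of this form (Proposition~\ref{prop:lower}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first basis vector and $\one$ for the all-ones vector. For $F\subseteq[d]$, the vector $v_F$ agrees with $v$ on $F$ and vanishes elsewhere. The \emph{top-$m$ norm} is
\[
\|v\|_{(m)}:=\max_{|F|\le m}\|v_F\|\ \le\ \min\{\|v\|,\ \sqrt m\,\|v\|_\infty\}.
\]
Let $x^*$ solve \eqref{eq:pb} at a target sparsity $k^*$, where $1\le k^*\le k$. Throughout,
\[
s:=2k+k^*\le d,\qquad s':=\max(s,s_2),\qquad \ell:=2+\log(d/s).
\]
The assumptions are those of \cite{SZOHT}. The function $f$ and almost every $f_\xi$ are differentiable.

\begin{assumption}[Restricted strong convexity, RSC]\label{a1}
There is $\nu_s>0$ such that $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac{\nu_s}2\|y-x\|^2$ whenever $\|y-x\|_0\le s$.
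\end{assumption}

\begin{assumption}[Restricted smoothness, RSS]\label{a2}
Almost surely, $\|\nabla f_\xi(y)-\nabla f_\xi(x)\|\le L_{s'}\|y-x\|$ whenever $\|y-x\|_0\le s'$.
\end{assumption}

\begin{assumption}[Finite gradient noise]\label{a3}
$\sigma^2:=\E\|\nabla f_\xi(x^*)\|_\infty^2<\infty$.
\end{assumption}

We set $\kappa:=L_{s'}/\nu_s\ge1$, and let $L_{s_2}$ be an RSS constant at sparsity $s_2$. By Assumptions~\ref{a2} and~\ref{a3} and dominated convergence, $\E\nabla f_\xi=\nabla f$.

\section{Algorithm}

\subsection{The zeroth-order estimate and its largest entries}

To draw a random direction $u$, choose a uniform subset $S\subseteq[d]$ of size $s_2$, then a uniform unit vector supported on $S$. Let $u^1,\dots,u^q$ be independent copies of $u$. For a real function $\phi$ and a vector $h\in\R^d$, define
\[
X[\phi]:=\frac dq\sum_{i=1}^q\phi(u^i)\,u^i,\qquad \hat h:=X[\langle h,\cdot\rangle].
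\]
The estimator of \cite{SZOHT}, with smoothing radius $\mu>0$, is
\[
\hat\nabla f_\xi(x):=X[\phi]\quad\text{for}\quad\phi(u)=\frac{f_\xi(x+\mu u)-f_\xi(x)}{\mu}.
\]
We bound it in the top-$s$ norm. This covers every support of size $s$, including one chosen after the directions are drawn.

\begin{proposition}[Proof in Appendix~\ref{app:est}]\label{prop:est}
Let
\[
M_0:=\min\bigg\{\Big(2+\sqrt{\frac{12s\ell}{q}}+\frac{4\ell d\sqrt s}{qs_2}\Big)^2,\ 1+\frac dq\bigg\},\qquad
A:=\sqrt s\,\Big(2+\sqrt{\frac{12\ell d}{q}}+\frac{4\ell d}{q\sqrt{s_2}}\Big).
\]
For every $h\in\R^d$ and every measurable $\phi$ with $|\phi|\le1$:
\begin{enumerate}
\item[(a)] $\E\hat h=h$ and $\E\|\hat h\|_{(s)}^2\le M_0\|h\|^2$;
\item[(b)] $\E\|\hat h\|_{(s)}^2\le A^2\|h\|_\infty^2$;
\item[(c)] $\E\|X[\phi]\|_{(s)}^2\le M_0\,d$.
\end{enumerate}
\end{proposition}

\subsection{The SZOHT iteration}

Let $H_k$ keep $k$ entries of largest magnitude and set the others to zero, with any fixed rule for ties. From a $k$-sparse point $x^{(0)}$, SZOHT iterates
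\[
x^{(t+1)}=H_k\big(x^{(t)}-\eta\,\hat\nabla f_\xi(x^{(t)})\big),
\]
drawing $\xi,u^1,\dots,u^q$ independently and afresh at each step. The operator $H_k$ increases the distance to $x^*$ by at most the factor
\[
\gamma:=\sqrt{1+\Big(k^*/k+\sqrt{(4+k^*/k)\,k^*/k}\Big)\Big/2}
\]
(Lemma~\ref{lem:ht}). Equivalently, $\gamma$ is the positive solution of $\gamma-1/\gamma=\sqrt{k^*/k}$.

\section{Convergence analysis}\label{sec:conv}

The original and the corrected statements have the same shape. A number $M>1$ determines the learning rate, the contraction factor and a condition on $k$:
\begin{equation}\label{eq:par}
\eta=\frac{\nu_s}{ML_{s'}^2},\qquad \rho^2=1-\frac1{M\kappa^2},\qquad \frac{\rho^2k^*}{(1-\rho^2)^2}\le k\le\frac{d-k^*}2 .
\end{equation}
The conclusion is that, for all $t\ge0$,
\begin{equation}\label{eq:rate}
\E\|x^{(t)}-x^*\|\le(\gamma\rho)^t\|x^{(0)}-x^*\|+\frac{\gamma a}{1-\gamma\rho}\,\sigma+\frac{\gamma b}{1-\gamma\rho}\,\mu .
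\end{equation}
The lower bound on $k$ in \eqref{eq:par} reads $\gamma-1/\gamma\le1/\rho-\rho$, that is, $\gamma\rho\le1$. In the case of equality, the right side of \eqref{eq:rate} is read as $+\infty$.

\begin{claim}[Theorem 1 of \cite{SZOHT}]\label{claim}
Let
\[
\varepsilon_F=\frac{2d}{q(s_2+2)}\Big(\frac{(s-1)(s_2-1)}{d-1}+3\Big)+2,\qquad
\varepsilon_{F^c}=\frac{2d}{q(s_2+2)}\cdot\frac{s(s_2-1)}{d-1}.
\]
Under Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:par} with $M=\bar M:=4\varepsilon_F+1$, the bound \eqref{eq:rate} holds with $a$ and $b$ equal to
\[
\bar a=\eta\Big(\sqrt{4\varepsilon_Fs+2+\varepsilon_{F^c}(d-k)}+\sqrt s\Big),\qquad
\bar b=\frac{L_{s_2}\sqrt{sd}}{L_{s'}}+\eta\sqrt{2\varepsilon_{\rm abs}} .
\]
Here $\|x^{(0)}\|_0\le k^*$, and $\varepsilon_{\rm abs}\ge0$ is an explicit constant that does not depend on $\mu$.
\end{claim}

We test this claim on the noiseless problem
\begin{equation}\label{eq:test}
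f_\xi(x)=\tfrac12\|x-e_1\|^2,\qquad x^{(0)}=0,
\end{equation}
for which $x^*=e_1$, $\nu_s=L_{s'}=1$ and $\sigma=0$. Call $M\ge1$ \emph{admissible} if SZOHT with $\eta=1/M$ satisfies $\limsup_{\mu\to0}\E\|x^{(1)}-x^*\|\le1$ on this problem. Any bound \eqref{eq:rate} with $\gamma\rho<1$ and constants independent of $\mu$ implies that its $M$ is admissible.

\begin{proposition}[Counterexample, proof in Appendix~\ref{app:counter}]\label{prop:counter}
Let $k\ge2000$, $k^*=1$, $s_2=k$, $q=2k$ and $d=2k^2$. Then problem \eqref{eq:test} satisfies all the hypotheses of Claim~\ref{claim}, with $\gamma\rho<1$, but $\bar M$ is not admissible. Hence Claim~\ref{claim} is false.
\end{proposition}

In this example, with constant probability exactly one direction touches the first coordinate. As $\mu\to0$, the estimator then becomes a $k$-sparse vector with norm of order $\sqrt k$, and thresholding keeps all of it. A fixed set $F$ would see almost none of it.

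The corrected theorem uses the constants of Proposition~\ref{prop:est}.

\begin{theorem}[Proof in Appendix~\ref{app:thm}]\label{thm}
Under Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:par} with any $M\ge M_0$, the iterates of SZOHT satisfy \eqref{eq:rate} with
\[
a=\eta A,\qquad b=\tfrac12\,\eta L_{s_2}\sqrt{Md}.
\]
\end{theorem}

The next result measures how much room is left in these constants. The upper bounds do not depend on it.

\begin{proposition}[Necessary conditions, proof in Appendix~\ref{app:lower}]\label{prop:lower}
There are absolute constants $c,C>0$ such that the following hold for $k\ge2$.
\begin{enumerate}
\item[(a)] If $q\ge d/s_2$, every admissible $M$ satisfies
\[
M\ge c\min\Big\{\frac dq,\ \frac kq+\frac{kd^2}{q^2s_2^2}\Big\}\qquad\text{and}\qquad M\ge \frac{cM_0}{\ell^2}.
\]
\item[(b)] If $s_2=d\ge Ck$, every admissible $M$ satisfies $M\ge ck\log(d/k)/q$. If also $q\ge\ell$, then $M\ge cM_0$.
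\item[(c)] Let $s_2=d\ge Ck$, $x^{(0)}=0$ and $f_\xi(x)=\frac12\|x\|^2+\xi\langle\one,x\rangle$, with $\xi$ a uniform sign. If \eqref{eq:rate} holds for all $\mu>0$, with $\gamma\rho<1$ and constants independent of $\mu$, then
\[
\frac{\gamma a}{1-\gamma\rho}\ge c\,\eta\sqrt{\frac{kd\log(d/k)}{q}} .
\]
\end{enumerate}
\end{proposition}

\begin{remark}[System error]
For $s_2=d$ and $\ell\le q\le d$, the right side in (c) has the order of $\eta A$, whereas $\bar a$ has order $\eta\sqrt{kd/q}$. So when $\gamma\rho$ is bounded away from $1$, the coefficient of $\sigma$ in Claim~\ref{claim} must also be corrected, by the factor $\sqrt\ell$ that Theorem~\ref{thm} supplies.
\end{remark}

\subsection{Dependence of the query complexity on the dimension}

We first record cases in which the original learning rate and contraction factor are valid.

\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:orig}
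Add to the hypotheses of Claim~\ref{claim} any one of the conditions
\[
\text{(i) } q\ge\ell\max\{48s,\ 8d\sqrt s/s_2\},\qquad\text{(ii) } q\ge d/8,\qquad\text{(iii) } s_2\le22 .
\]
Then its conclusion holds with the same $\eta$, $\rho$, $\gamma$ and $\bar b$, and with $\eta A$ in place of $\bar a$. In particular, it holds exactly as stated when $\sigma=0$. In case (i), $\eta A\le8\sqrt\ell\,\bar a$.
\end{corollary}

\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:qc}
Under Assumptions~\ref{a1}--\ref{a3}, let $324\kappa^4k^*\le k\le(d-k^*)/2$ and $M=9$, and let $q$ be the least integer satisfying (i) or (ii). Then the first term of \eqref{eq:rate} is at most $\varepsilon\|x^{(0)}-x^*\|$, for $0<\varepsilon\le1/2$, after
\[
\OO\Big(\kappa^2\min\Big\{d,\ \Big(k+\frac{d\sqrt k}{s_2}\Big)\log\frac dk\Big\}\log\frac1\varepsilon\Big)
\]
queries. For smooth $f_\xi$ and $s_2=d$, this is $\OO(\kappa^2k\log(d/k)\log(1/\varepsilon))$.
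\end{corollary}

\begin{remark}
Corollaries 1 and 2 of \cite{SZOHT} take $M=13$, and they fail along with Claim~\ref{claim}. The first allows $q=2s+6d/s_2$. This contradicts Proposition~\ref{prop:lower}(a) for $k^*=1$, $s_2=k$, $d=k^2$ and large $k$. The second allows $q=2(s+2)$ with $s_2=d$. This contradicts Proposition~\ref{prop:lower}(b) for $k^*=1$, $k=200$ and large $d$.
\end{remark}

\section{Conclusion}

Hard-thresholding selects its support after seeing the estimation error, so that error must be measured in the top-$s$ norm. Doing so corrects the convergence theorem for SZOHT and shortens its proof. With full-support directions and a constant learning rate, a bound of the form \eqref{eq:rate} needs on the order of $k\log(d/k)$ directions, and that many suffice. For $s_2<d$ and $q\ge d/s_2$, our upper and lower bounds on $M$ differ by a factor $\OO(\ell^2)$, and we make no optimality claim for smaller $q$. The lower bounds concern guarantees of the form \eqref{eq:rate} for SZOHT; they are not oracle lower bounds for all algorithms.

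\appendix

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:mom}
For $h\in\R^d$ and integers $p\ge1$,
\[
\E[\langle h,u\rangle^{2p}\mid S]\le(2p-1)!!\,\big(\|h_S\|^2/s_2\big)^p .
\]
Moreover, $\E\,uu^\top=I/d$.
\end{lemma}

\begin{proof}
Given $S$, a standard Gaussian vector on $\R^S$ can be written as $Ru$, with $R$ independent of $u$ and $\E R^2=s_2$. Hence
\[
\E R^{2p}\cdot\E[\langle h,u\rangle^{2p}\mid S]=(2p-1)!!\,\|h_S\|^{2p}.
\]
By Jensen's inequality $\E R^{2p}\ge s_2^p$, with equality for $p=1$. Averaging the case $p=1$ over $S$ gives $\E\langle h,u\rangle^2=\|h\|^2/d$ for all $h$.
\end{proof}

\begin{lemma}[The bound of \cite{SL}]\label{lem:ht}
Let $T$ be the set of $k$ indices that $H_k$ keeps in $z\in\R^d$. If $F\supseteq T\cup\supp x^*$, then $\|H_k(z)-x^*\|\le\gamma\|(z-x^*)_F\|$.
\end{lemma}

\begin{proof}
Put $v=z-x^*$, $\beta=k^*/k$, $B=\supp x^*\setminus T$ and $D=T\setminus\supp x^*$. With $n=|T\cap\supp x^*|$, we have $|B|\le k^*-n\le\beta(k-n)=\beta|D|$. No entry of $z$ on $B$ is larger in magnitude than an entry on $D$, and $z_D=v_D$. So $\|z_B\|^2\le\beta\|z_D\|^2\le\beta\|v_T\|^2$, and
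\[
\|H_k(z)-x^*\|^2=\|v_T\|^2+\|z_B-v_B\|^2\le
\left\|\begin{pmatrix}1&0\\ \sqrt\beta&1\end{pmatrix}\begin{pmatrix}\|v_T\|\\ \|v_B\|\end{pmatrix}\right\|^2 .
\]
The singular values of this matrix have product $1$, and their squares sum to $2+\beta$. They therefore differ by $\sqrt\beta$, so they are $\gamma$ and $1/\gamma$. Finally, $\|v_T\|^2+\|v_B\|^2\le\|v_F\|^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:est}}\label{app:est}

In (a) and (b), take $\phi=\langle h,\cdot\rangle$, where we may assume $h\ne0$. Lemma~\ref{lem:mom} gives $\E\hat h=h$. In (c), take $h=\one$. In all three cases,
\begin{equation}\label{eq:dom}
\E[\phi(u)^{2p}\mid S]\le(2p-1)!!\,\big(\|h_S\|^2/s_2\big)^p\qquad(p\ge1).
\end{equation}
Write $X=X[\phi]$. The case $p=1$ gives $\E\phi(u)^2\le\|h\|^2/d$. By Cauchy--Schwarz and independence,
\begin{equation}\label{eq:l2}
\|\E X\|=d\max_{\|v\|=1}\E[\phi(u)\langle v,u\rangle]\le\|h\|,\qquad
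\E\|X\|^2\le\|\E X\|^2+\frac{d^2}q\E\phi(u)^2\le\Big(1+\frac dq\Big)\|h\|^2 .
\end{equation}
It remains to prove that
\begin{equation}\label{eq:top}
\big(\E\|X\|_{(s)}^2\big)^{1/2}\le\|\E X\|_{(s)}+\|h\|_{(s)}+\sqrt{\frac{12s\ell}q}\,\|h\|+\frac{4\ell d\sqrt s}{qs_2}\,\|h\|_{(s_2)} .
\end{equation}
Indeed, each norm on the right is at most $\|h\|$, so \eqref{eq:l2} and \eqref{eq:top} give (a) and (c). Using $\E X=h$ and $\|h\|_{(m)}\le\sqrt m\|h\|_\infty$ for $m=s,d,s_2$ gives (b).

\paragraph{One coordinate.}
Define $\lambda>0$ and $\theta$ by
\[
\frac1\lambda=\sqrt{\frac3{q\ell}}\,\|h\|+\frac{4d}{qs_2}\|h\|_{(s_2)},\qquad
\theta=\frac{2\lambda d\,\|h_S\|}{qs_2}\le\frac12 .
\]
The coordinate $X_j$ is a sum of $q$ independent copies of $Y=\frac dq\phi(u)u_j$. Apply Cauchy--Schwarz, with \eqref{eq:dom} for $\phi$ and Lemma~\ref{lem:mom} for $u_j$. Since $(2p-1)!!\le\frac38\,2^pp!$ for $p\ge2$, we get
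\[
\sum_{p\ge2}\frac{\E[|\lambda Y|^p\mid S]}{p!}\le 1_{\{j\in S\}}\sum_{p\ge2}\frac{(2p-1)!!}{2^p\,p!}\,\theta^p\le\frac34\,\theta^2\,1_{\{j\in S\}} .
\]
Two distinct indices both lie in $S$ with probability at most $(s_2/d)^2$. Hence $\E[1_{\{j\in S\}}\|h_S\|^2]\le\frac{s_2}dh_j^2+\frac{s_2^2}{d^2}\|h\|^2$, and
\[
\E e^{\pm\lambda Y}\le1+\lambda|\E Y|+\frac{3\lambda^2}{q^2}\Big(\frac d{s_2}h_j^2+\|h\|^2\Big).
\]
Take the $q$-th power, and use $1+y\le e^y$ and $3\lambda d|h_j|\le qs_2$. This gives
\[
\E e^{\pm\lambda X_j}\le\frac sd\,e^{\lambda\tau_j},\qquad\text{where}\quad
\tau_j:=|\E X_j|+|h_j|+\frac{3\lambda\|h\|^2}q+\frac{\log(d/s)}\lambda .
\]

\paragraph{The largest $s$ coordinates.}
Let $Z_j=\max\{|X_j|-\tau_j,0\}$. By Markov's inequality, $\PP(Z_j>y)\le\frac{2s}de^{-\lambda y}$ for $y\ge0$. Integrating against $2y\,dy$ and summing over $j$ gives $\E\|Z\|^2\le4s/\lambda^2$. Since $\|X\|_{(s)}\le\|\tau\|_{(s)}+\|Z\|$,
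\[
\big(\E\|X\|_{(s)}^2\big)^{1/2}\le\|\E X\|_{(s)}+\|h\|_{(s)}+\sqrt s\,\Big(\frac{3\lambda\|h\|^2}q+\frac\ell\lambda\Big).
\]
Now use $\lambda\|h\|\le\sqrt{q\ell/3}$ and the definition of $1/\lambda$ to obtain \eqref{eq:top}. \qed

\section{Proofs of Section~\ref{sec:conv}}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

Condition on $x=x^{(t)}$, and put
\[
\Delta=x-x^*,\qquad g=\nabla f_\xi(x^*),\qquad h=\nabla f_\xi(x)-g .
\]
Since $\|\Delta\|_0\le s$, RSS gives $\|h\|\le L_{s'}\|\Delta\|$. Adding the RSC inequalities for $(x,x^*)$ and $(x^*,x)$ gives $\langle\Delta,\E h\rangle\ge\nu_s\|\Delta\|^2$. The estimator splits as
\[
\hat\nabla f_\xi(x)=\hat h+\hat g+X[r],\qquad
r(u)=\int_0^1\langle\nabla f_\xi(x+\alpha\mu u)-\nabla f_\xi(x),u\rangle\,d\alpha ,
\]
and RSS gives $|r(u)|\le L_{s_2}\mu/2$ for every $s_2$-sparse unit vector $u$.

Let $F$ be the union of $\supp x$, $\supp x^*$ and the $k$ indices kept at this step, so that $|F|\le s$. By Lemma~\ref{lem:ht},
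\[
\|x^{(t+1)}-x^*\|\le\gamma\Big(\|(\Delta-\eta\hat h)_F\|+\eta\|\hat g\|_{(s)}+\eta\|X[r]\|_{(s)}\Big).
\]
As $\Delta$ is supported on $F$,
\[
\|(\Delta-\eta\hat h)_F\|^2\le\|\Delta\|^2-2\eta\langle\Delta,\hat h\rangle+\eta^2\|\hat h\|_{(s)}^2 .
\]
The right side no longer involves the random set $F$. Take expectations over the directions, then over $\xi$. Proposition~\ref{prop:est}(a) gives
\[
\E\|(\Delta-\eta\hat h)_F\|^2\le(1-2\eta\nu_s+\eta^2ML_{s'}^2)\|\Delta\|^2=\rho^2\|\Delta\|^2 .
\]
Parts (b) and (c), with Jensen's inequality, give $\eta\E\|\hat g\|_{(s)}\le a\sigma$ and $\eta\E\|X[r]\|_{(s)}\le b\mu$. Therefore
\[
\E\big[\|x^{(t+1)}-x^*\|\ \big|\ x^{(t)}\big]\le\gamma\rho\,\|x^{(t)}-x^*\|+\gamma(a\sigma+b\mu).
\]
Iterating and summing the geometric series proves \eqref{eq:rate}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $N$ be the number of directions whose support contains the index $1$. Let $w$ be $\hat e_1$ with its first coordinate set to zero, so that
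\[
w=\frac dq\sum_{i=1}^qy^i,\qquad y^i:=u^i_1\,(u^i-u^i_1e_1).
\]
Given the supports, $y^i=0$ unless the support $S$ of $u^i$ contains $1$. In that case, write a standard Gaussian vector on $\R^S$ as $G=Ru^i$. Then $R^2\|y^i\|=|G_1|\,\|G_{S\setminus\{1\}}\|$. Since $\E|G_j|=\sqrt{2/\pi}$ and $\|v\|\ge\|v\|_1/\sqrt m$ in $\R^m$,
\begin{equation}\label{eq:y}
\E\big[\|y^i\|\ \big|\ S\big]=\frac{\E|G_1|\cdot\E\|G_{S\setminus\{1\}}\|}{s_2}\ge\frac{2\sqrt{s_2-1}}{\pi s_2}.
\end{equation}

\begin{lemma}\label{lem:adm}
Let $k\ge2$ and $W:=\E\|w\|_{(k-1)}$. Every admissible $M$ satisfies $2M\ge1+W^2$.
\end{lemma}

\begin{proof}
On problem \eqref{eq:test}, the finite difference at $0$ along $u$ equals $\mu/2-u_1$. So $x^{(1)}=H_k(z)$ with $\|z-\eta\hat e_1\|\le\delta:=\eta\mu d/2$. The first coordinate of $\hat e_1$ is nonnegative with mean $1$, and $x^{(1)}_1\le|z_1|$. Hence $\E|x^{(1)}_1-1|\ge1-\eta-\delta$.

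Among the other coordinates, $H_k$ keeps at least the $k-1$ largest. So that part of $x^{(1)}$ has expected norm at least $\eta W-\delta$. Jensen's inequality for the Euclidean norm on $\R^2$ now gives
\[
\liminf_{\mu\to0}\big(\E\|x^{(1)}-e_1\|\big)^2\ge(1-\eta)^2+\eta^2W^2 .
\]
The right side is at most $1$ only if $\eta(1+W^2)\le2$, and $\eta=1/M$.
\end{proof}

Now take the parameters of Proposition~\ref{prop:counter}. We have $s=2k+1\le d$ and
\[
\varepsilon_F=\frac{2k}{k+2}\Big(\frac{2k(k-1)}{2k^2-1}+3\Big)+2\le10 .
\]
Thus $\bar M\le41$, and $\rho^2k^*/(1-\rho^2)^2=\bar M(\bar M-1)\le1640<k$. So the hypotheses of Claim~\ref{claim} hold, with $\gamma\rho<1$.

Each support contains $1$ with probability $s_2/d=1/q$, so $\PP(N=1)=(1-1/q)^{q-1}\ge1/e$. On this event $w=ky^i$ for a single $i$, and this vector is $(k-1)$-sparse. By \eqref{eq:y},
\[
W\ge\frac{2\sqrt{k-1}}{\pi e}>10 .
\]
Hence $1+W^2>101>2\bar M$, and $\bar M$ is not admissible by Lemma~\ref{lem:adm}. \qed

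\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We keep the notation of Appendix~\ref{app:counter}. The absolute constant $c>0$ may change from line to line. If $s_2=1$, then (a) assumes $q\ge d$, and it follows from $M\ge1$ and $M_0\le2$. So let $s_2\ge2$.

The Khinchin--Kahane inequality \cite{LO} states that $\E\|\sum_i\epsilon_iv_i\|\ge(\frac12\sum_i\|v_i\|^2)^{1/2}$ for fixed Euclidean vectors $v_i$ and independent uniform signs $\epsilon_i$. For $N\ge1$ vectors, the right side is at least $\sum_i\|v_i\|/\sqrt{2N}$. Given the supports, the $y^i$ are independent and symmetric. So \eqref{eq:y} yields
\begin{equation}\label{eq:w}
\E\big[\|w\|\ \big|\ \text{supports}\big]\ge c\,\frac dq\sqrt{\frac N{s_2}} .
\end{equation}

\paragraph{Part (a).}
The vector $w$ has at most $\min\{Ns_2,d\}$ nonzero entries. For $N\ge1$, it follows that
\[
\|w\|_{(k-1)}^2\ge\frac14\min\Big\{1,\ \frac kd+\frac k{Ns_2}\Big\}\|w\|^2 .
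\]
Together with \eqref{eq:w}, this gives
\[
\E\big[\|w\|_{(k-1)}\ \big|\ \text{supports}\big]\ge c\,\frac dq\min\Big\{\frac N{s_2},\ \frac{kN}{ds_2}+\frac k{s_2^2}\Big\}^{1/2}.
\]
The variable $N$ is binomial with mean $n=qs_2/d\ge1$, so $\E N^2\le2n^2$. By Cauchy--Schwarz, $n/2\le\E[N1_{\{N\ge n/2\}}]\le(2n^2\,\PP(N\ge n/2))^{1/2}$, so $\PP(N\ge n/2)\ge1/8$. Consequently
\[
W^2\ge cQ,\qquad Q:=\min\Big\{\frac dq,\ \frac kq+\frac{kd^2}{q^2s_2^2}\Big\}.
\]
Lemma~\ref{lem:adm} gives $M\ge c(1+Q)$. Since $s\le3k$, we also have $M_0=\OO(\ell^2(1+Q))$. This proves (a).

\paragraph{Parts (b) and (c).}
Let $s_2=d$, so that $N=q$. For any unit vector $h$, let $w$ now denote the component of $\hat h$ orthogonal to $h$. Rotation invariance and \eqref{eq:w} give $\E\|w\|\ge c\sqrt{d/q}$.

Fix $m\in\{k-1,k\}$. The law of $\hat h$ is invariant under orthogonal maps that fix $h$, which has two consequences. First, $\hat h-2w$ has the same law as $\hat h$, so the triangle inequality gives $\E\|\hat h\|_{(m)}\ge\E\|w\|_{(m)}$. Second, $w/\|w\|$ is uniform on the unit sphere of $h^\perp$ and independent of $\|w\|$. The second property also holds for $G'=G-\langle G,h\rangle h$, where $G$ is standard Gaussian on $\R^d$. Hence
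\[
\E\|w\|_{(m)}=\E\|w\|\,\frac{\E\|G'\|_{(m)}}{\E\|G'\|}\ge\frac c{\sqrt q}\big(\E\|G\|_{(m)}-1\big).
\]
Take the largest entry of $G$ in magnitude from each of $m$ disjoint blocks of size $\lfloor d/m\rfloor$. The standard bound $\E\max_{j\le n}|G_j|\ge c\sqrt{\log n}$ gives $\E\|G\|_{(m)}\ge c\sqrt{m\log\lfloor d/m\rfloor}$. For $d\ge Ck$ with $C$ large enough, we conclude that
\begin{equation}\label{eq:log}
\E\|\hat h\|_{(m)}\ge\E\|w\|_{(m)}\ge c\sqrt{k\log(d/k)/q}.
\end{equation}

For (b), apply \eqref{eq:log} with $h=e_1$ and $m=k-1$. Lemma~\ref{lem:adm} gives $M\ge c(1+k\log(d/k)/q)$. When $q\ge\ell$, we have $M_0=\OO(1+k\log(d/k)/q)$.

For (c), we have $x^*=0$ and $\sigma=1$. Also $x^{(1)}=H_k(z)$ with $\|z+\eta\xi\hat{\one}\|\le\eta\mu d/2$. Letting $\mu\to0$ in \eqref{eq:rate} at $t=1$ gives $\gamma a/(1-\gamma\rho)\ge\eta\,\E\|\hat{\one}\|_{(k)}$. Now apply \eqref{eq:log} with $h=\one/\sqrt d$ and $m=k$. \qed

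\subsection{Proofs of Corollaries~\ref{cor:orig} and~\ref{cor:qc}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
We always have $\bar M\ge9+24d/(q(s_2+2))$. Under (i), $M_0\le(2+\frac12+\frac12)^2=9$. Under (ii), $M_0\le1+d/q\le9$. Under (iii), $\bar M\ge9+d/q\ge M_0$. So in each case Theorem~\ref{thm} applies with $M=\bar M$, and
\[
b=\frac{L_{s_2}\sqrt d}{2\kappa L_{s'}\sqrt{\bar M}}\le\bar b .
\]
For the last assertion, $2(d-k)\ge d-1$ gives
\[
4\varepsilon_Fs+\varepsilon_{F^c}(d-k)\ge\frac{sd}q\cdot\frac{24+(s_2-1)}{s_2+2}\ge\frac{sd}q .
\]
Thus $\bar a\ge\eta\sqrt s\,(1+\sqrt{d/q})$. Under (i) we have $\ell d\le qs_2$, so $A\le\sqrt s\,(2+8\sqrt{\ell d/q})$. Hence $\eta A\le8\sqrt\ell\,\bar a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qc}]
As above, $M_0\le9=M$. We have
\[
\log\rho\le-\frac1{18\kappa^2},\qquad
\log\gamma\le\frac{\gamma-1/\gamma}2=\frac12\sqrt{\frac{k^*}k}\le\frac1{36\kappa^2}.
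\]
So $\gamma\rho\le e^{-1/(36\kappa^2)}$, and Theorem~\ref{thm} applies. It suffices to run $\lceil36\kappa^2\log(1/\varepsilon)\rceil$ iterations, each with $q+1$ queries. The stated bound follows from $s\le3k$ and $\ell=\OO(\log(d/k))$.
\end{proof}

\end{document}
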